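# A Pontryagin Maximum Principle for systems driven by waves of critical regularity

Claude

*Autonomous unpublished manuscript*

We study control systems that depend smoothly on the value, at the current position, of a solution $w$ of a constant-coefficient hyperbolic equation on $\mathbb R^d$. The reference trajectory is assumed uniformly transversal to the wave fronts; for the wave equation, it is enough that it be uniformly slower than the waves. If $w$ has regularity $B^{d/2}_{2,1}$, in particular $H^s$ with $s>d/2$, we prove that a control of finite 2-variation generates a unique $C^1$ flow near the trajectory, and satisfies the Pontryagin Maximum Principle if it is optimal. Such a wave need not satisfy any Hölder condition. No regularity is required of controls that affect neither the velocity of the position nor the coupling to the wave. Under convexity and a Legendre-type condition, and with all velocities transversal, every optimal control has finite 2-variation. For arbitrary bounded measurable controls, regularity $H^{(d+1)/2}$ suffices. Examples show that neither $d/2$ nor $(d+1)/2$ can be lowered.

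## 1 Introduction

The adjoint equation of the Pontryagin Maximum Principle (PMP) [1] contains the derivative of the dynamics with respect to the state. The nonsmooth theory begun by Clarke [2] replaces it by a generalized Jacobian of a Lipschitz map. Sussmann [3] showed that it is enough for the reference *flow* to be differentiable, and that this can happen for vector fields that are far from Lipschitz. His examples, refraction and the reflected brachistochrone, are singular along one line, which the trajectory crosses once, and their flows can be computed. To go further, one needs to know that a flow is differentiable without computing it.

This paper gives such a result, with sharp Sobolev exponents, for systems

$$\dot x=f\big(t,x,w(t,\pi x),u\big). \tag{1}$$

Here $f$ is of class $C^2$, $\pi x\in\mathbb R^d$ is the position, and $w$ is a wave, for instance acoustic or electromagnetic. A wave is a superposition of plane layers with all orientations, and a vehicle slower than the wave crosses every one of them. It therefore undergoes a continuum of small refractions at each instant. We show that these refractions can be added up when $w$ belongs to $B^{d/2}_{2,1}$. This is one full derivative less than the Sobolev embedding requires for $w$ to be Lipschitz, and $d/2$ is the critical exponent for the scaling $w(t,y)\mapsto w(\mu t,\mu y)$.

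Theorems 1 and 2 give a $C^1$ flow and the PMP along transversal trajectories. They assume that the part of the control acting on $\pi f$, or on the coupling to $w$, has finite 2-variation. This assumption can be dropped for waves in $H^{(d+1)/2}$. Theorem 3 derives it from optimality, under a strong convexity hypothesis. Theorem 4 shows that both exponents are sharp in every dimension. For the wave equation with $d\ge3$, Strichartz estimates [4] already bring the range $s>(d+1)/2$ within the classical theory, so the main case is the exponent $d/2$.

Uniqueness by transversality is well known for fields with a single rough variable (cf. [5, Lemma 3.1]). It was proved for fields of bounded directional variation by Bressan [6], and for equations driven by one-dimensional conservation laws by Bressan and Shen [7]. The gain of regularity for particles slower than light goes back to Glassey and Strauss [8]; see also [9]. Jabin and Masmoudi [10] used it to construct flows in the sense of DiPerna and Lions [11]. Those flows are defined almost everywhere, whereas the PMP concerns one particular trajectory. Catellier and Gubinelli [12] obtained Lipschitz flows for rough fields by averaging along irregular curves and Young integration. Maximum principles for equations driven by a rough signal that depends only on time can be found in [13, 14].

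We borrow several tools. Lemma 1 is an endpoint form of Young's inequality [15], related to the duality of the spaces $U^2$ and $V^2$ [16]. The decomposition of a wave into plane waves with $L^2$ profiles is used in the theory of wave maps [17]. The proof of Theorem 2 follows the separation scheme of [3], together with the observation of Łojasiewicz that non-reference fields need only be continuous (cf. [18]). Proving regularity through auxiliary problems is in the spirit of [19]. We do not treat waves with jumps, variable propagation speeds, or the space $H^{d/2}$ itself.

## 2 Preliminaries on variation, waves, and integrals along curves

*Variation.* All times lie in a fixed interval $[0,\bar T]$, and $J$ denotes a compact subinterval. For a vector-valued function $a$ on $J$, put

$$[a]_2=\sup_{t_0<\dots<t_N}\Big(\sum_i|a(t_i)-a(t_{i-1})|^2\Big)^{1/2},\qquad [a]_\infty=\sup_{s,t}|a(t)-a(s)|.$$

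For $r\in\{2,\infty\}$, let $|a|_r=\sup|a|+[a]_r$, and let $V^r$ be the space of Borel functions with $|a|_r<\infty$. Thus $V^\infty$ consists of all bounded Borel functions. The space $V^2$ of functions of *finite 2-variation* contains all functions of bounded variation. We have $|ab|_r\le|a|_r|b|_r$, and $[F\circ a]_r\le \mathrm{Lip}(F)[a]_r$. The seminorms are invariant under monotone homeomorphic changes of variable, and lower semicontinuous under pointwise convergence.

*Waves.* Let $\Delta_0$ be the Fourier projection on $\{|\xi|<2\}$, and let $\Delta_j$, $j\ge1$, be the projection on $\{2^j\le|\xi|<2^{j+1}\}$. Put

$$\mathcal X_2=B^{d/2}_{2,1}(\mathbb R^d),\qquad \|\varphi\|_{\mathcal X_2}=\sum_j2^{jd/2}\|\Delta_j\varphi\|_{L^2},\qquad \mathcal X_\infty=H^{(d+1)/2}(\mathbb R^d).$$

Both spaces embed in the bounded continuous functions, and $H^s\subset\mathcal X_2$ for $s>d/2$. A *dispersion law* is a Borel function $\lambda:\mathbb R^d\to\mathbb R$ that is positively homogeneous of degree one and bounded on the unit sphere. We write $S_\lambda(t)=e^{-it\lambda(D)}$.

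**Definition 1.** Let $\mathcal X$ be $\mathcal X_2$ or a space $H^s$. A *wave of class $\mathcal X$* is an $\mathbb R^k$-valued function $w(t,y)$ that is the real part of a finite sum of terms

$$S_\lambda(t)\varphi+\int_0^tS_\lambda(t-s)\psi(s)\,ds,\qquad \varphi\in\mathcal X^k,\quad \psi\in L^1([0,\bar T];\mathcal X^k). \tag{2}$$

We fix such a representation, and let $\|w\|$ be the sum of the norms of all the $\varphi$ and $\psi$. A velocity $v\in\mathbb R^d$ is *transversal* if $\inf_{|\omega|=1}|\omega\cdot v-\lambda(\omega)|>0$ for each law $\lambda$ that occurs. ◇

The transversal velocities form an open set. Solutions of constant-coefficient symmetric hyperbolic systems, with data in $\mathcal X$ and source in $L^1(\mathcal X)$, are waves, as one sees by diagonalizing the symbol.

Every real $w\in C(H^s)\cap C^1(H^{s-1})$ with $w_{tt}-c^2\Delta w\in L^1(H^{s-1})$ is a wave of class $H^s$. Indeed, it is the real part of $W=w+ic^{-1}(1-\Delta)^{-1/2}w_t$, and $(\partial_t+ic|D|)W\in L^1(H^s)$. In this case every $v$ with $|v|<c$ is transversal.

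For a wave of class $\mathcal X_r$, put $w_\nu=\sum_{j\le\nu}\Delta_jw$ and $w_\infty=w$. For finite $\nu$, the function $w_\nu$ and all its $y$-derivatives are bounded and continuous. Moreover $\|w-w_\nu\|\to0$, so $w_\nu\to w$ uniformly. We use $\nabla$ for the derivative in $y$.

*Integrals along curves.* We begin with a one-dimensional estimate.

**Lemma 1.** *Let $g\in C^1(\mathbb R)\cap H^1(\mathbb R)$, let $b$ belong to $V^2$ on a compact interval, and let $G$ be a primitive of $bg'$. Then, with an absolute constant $C$,*

$$[G]_2\le C\,|b|_2\,\|g\|_{L^2}^{1/2}\|g'\|_{L^2}^{1/2}.$$

*Proof.* Assume $g\neq0$, and put $h=\|g\|_{L^2}/\|g'\|_{L^2}$. Cut the interval at the multiples of $h$, obtaining pieces $[t_{i-1},t_i]$ contained in distinct grid cells $Q_i$ of length $h$. Let $m_i=\sup_{Q_i}|g|+\int_{Q_i}|g'|$. Since $m_i\le h^{-1}\int_{Q_i}|g|+2\int_{Q_i}|g'|$, we have

$$M^2:=\sum_i m_i^2\le C\|g\|_{L^2}\|g'\|_{L^2}.$$

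Write

$$\int bg'=\sum_i\int_{t_{i-1}}^{t_i}\big(b-b(t_i)\big)g'+\sum_ib(t_i)\big(g(t_i)-g(t_{i-1})\big).$$

By the Cauchy–Schwarz inequality, the first sum is at most $M[b]_2$ in absolute value. After summation by parts, the second is at most $2M\sup|b|+M[b]_2$. Hence $|\int bg'|\le2M|b|_2$.

Now take points $s_0<\dots<s_N$ and numbers $c_l$ with $\sum|c_l|^2=1$. The step function $c=\sum c_l\mathbf 1_{[s_{l-1},s_l)}$ satisfies $|c|_2\le3$. Applying the last inequality to $bc$ gives

$$\Big|\sum_lc_l\big(G(s_l)-G(s_{l-1})\big)\Big|\le6M|b|_2 .$$

Taking the supremum over the $c_l$ and the $s_l$ proves the lemma. ◇

Let $K$ be a compact convex set of transversal velocities. A *$K$-curve* is a Lipschitz map $y:J\to\mathbb R^d$ with $\dot y\in K$ a.e. If $\dot y=v$ a.e. with $v\in V^r$, and $a\in V^r$ takes values in the row vectors of length $k$, we put

$$N(a,v)=|a|_r+[v]_r\sup|a|.$$

**Lemma 2.** *Let $w$ be a wave of class $\mathcal X_r$ whose data in (2) have Fourier transforms supported in a bounded set. Then every $K$-curve satisfies*

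$$|w(\cdot,y(\cdot))|_r\le C\|w\|. \tag{3}$$

*If $a$ and $v$ are as above, then also*

$$\Big[\int^{\,\cdot}a(t)\nabla w(t,y(t))\,dt\Big]_r\le C\|w\|\,N(a,v). \tag{4}$$

*The constant depends only on $d,k,K,\bar T$ and the dispersion laws.*

*Proof.* First let $w=S_\lambda(t)\varphi$, and argue componentwise. In polar coordinates,

$$w(t,y)=\int_{\mathbb S^{d-1}}g_\omega\big(\omega\cdot y-\lambda(\omega)t\big)\,d\omega,\qquad g_\omega(\theta)=c_d\int_0^\infty e^{i\kappa\theta}\hat\varphi(\kappa\omega)\kappa^{d-1}\,d\kappa .$$

By Plancherel's theorem,

$$\int\|g_\omega^{(l)}\|_{L^2}^2\,d\omega=c\int|\xi|^{2l+d-1}|\hat\varphi(\xi)|^2\,d\xi,\qquad l=0,1. \tag{5}$$

The function $v\mapsto\omega\cdot v-\lambda(\omega)$ is bounded away from zero on $K$, and has constant sign there because $K$ is convex. So $\theta_\omega(t)=\omega\cdot y(t)-\lambda(\omega)t$ is monotone and bi-Lipschitz, uniformly in $\omega$.

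After projecting $v$ on $K$, we may assume that $v(t)\in K$ for every $t$. The contribution of the direction $\omega$ to the integrand of (4) is then

$$a\,\omega\,g_\omega'(\theta_\omega)\,dt=b_\omega\,d(g_\omega\circ\theta_\omega),\qquad b_\omega=\frac{a\,\omega}{\omega\cdot v-\lambda(\omega)}, \tag{6}$$

and $|b_\omega|_r\le CN(a,v)$.

If $r=\infty$, the primitive of (6) has total variation at most $C\sup|a|\,\|g_\omega'\|_{L^2}$. Integrating in $\omega$ and using (5) gives (4), while (3) is just the bound for $\sup|w|$.

If $r=2$, replace $\varphi$ by $\Delta_j\varphi$. By (5) and Hölder's inequality,

$$\int\|g_\omega\|_{L^2}^{1/2}\|g_\omega'\|_{L^2}^{1/2}\,d\omega\le C2^{jd/2}\|\Delta_j\varphi\|_{L^2}.$$

Apply Lemma 1 in the variable $\theta_\omega$, integrate in $\omega$, and sum over $j$. With $b=b_\omega$ this gives (4). With $b=1$ it gives (3), without any regularity of $\dot y$.

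Finally, the integral in (2) equals $\int_0^{\bar T}\mathbf 1_{\{t\ge s\}}S_\lambda(t)S_\lambda(-s)\psi(s)\,ds$. Since $|\mathbf 1_{\{t\ge s\}}|_r\le2$ and $S_\lambda(-s)$ is an isometry of $\mathcal X_r$, the estimates for this term follow by integration in $s$. ◇

By lower semicontinuity, (3) holds for every wave of class $\mathcal X_r$. Applying (4) to $w_\nu-w_\mu$ shows that the following limit exists, uniformly in $s$ and $t$.

**Definition 2.** For a wave of class $\mathcal X_r$, and $y,v,a$ as above,

$$\int_s^ta\,\nabla w(\tau,y(\tau))\,d\tau:=\lim_{\nu\to\infty}\int_s^ta\,\nabla w_\nu(\tau,y(\tau))\,d\tau.\qquad ◇$$

This is the term that will appear in the adjoint equation. By (6), each plane layer changes the adjoint vector in the direction of its own normal, as in Snell's law. For $\nu\le\infty$, let $I_\nu(a,y)$ be the primitive of $a\nabla w_\nu(t,y(t))$ that vanishes at the left end of $J$.

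**Lemma 3.** *Fix $K$ and a wave of class $\mathcal X_r$.*

1. *There is a function $\eta$, with $\eta(h)\to0$ as $h\to0$, such that $[I_\nu(a,y)]_r\le\eta(h)N(a,v)$ whenever $J$ has length at most $h$ and $\nu\le\infty$.*
2. *Let $(y_j,v_j,a_j)$ and $(y,v,a)$ be as above, with $N(a_j,v_j)$ bounded. If $y_j\to y$ uniformly, $a_j\to a$ pointwise, and $\nu_j\to\infty$, then $I_{\nu_j}(a_j,y_j)\to I_\infty(a,y)$ uniformly.*

*Proof.* Fix a finite $\mu$. For $\nu\ge\mu$, (4) gives

$$[I_\nu-I_\mu]_r\le C\|w-w_\mu\|N(a,v).$$

For $\nu\le\mu$ we have $[I_\nu]_r\le C_\mu h\sup|a|$. So we can take $\eta(h)=\inf_\mu(C_\mu h+C\|w-w_\mu\|)$. For the second assertion, $I_\mu(a_j,y_j)\to I_\mu(a,y)$ by dominated convergence, and the remainders tend to zero as $\mu\to\infty$, uniformly in $j$. ◇

*Approximating cones.* A *Boltyanskii approximating cone* to a set $S$ at $\bar x$ is a cone $\mathcal C=A(D)$, where $D$ is a convex cone in a Euclidean space, $A$ is linear, and there is a continuous map $G$, from a neighborhood of $0$ in $D$ into $S$, with $G(\zeta)=\bar x+A\zeta+o(|\zeta|)$. The polar $\mathcal C^\dagger$ is the set of covectors that are nonpositive on $\mathcal C$.

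## 3 The main theorems

We write $z$ for the variable of $f$ into which $w$ is substituted. A *process* is a pair $(x,u)$, where $u$ is a bounded Borel function with values in the control set $U$, and $x$ is an absolutely continuous solution of (1). Its *cost* is $\int L(t,x,w(t,\pi x),u)\,dt$. We assume:

- **(A1)** $f$ and $L$ are $C^2$ maps from $\mathbb R\times\mathbb R^n\times\mathbb R^k\times\mathbb R^m$ to $\mathbb R^n$ and $\mathbb R$, the map $\pi:\mathbb R^n\to\mathbb R^d$ is linear, and $U$ is any subset of $\mathbb R^m$.
- **(A2)** $r\in\{2,\infty\}$, and $w$ is a wave of class $\mathcal X_r$.
- **(A3)** $(x_*,u_*)$ is a process on $[0,T]$, with $0<T<\bar T$, and $\pi\dot x_*$ lies a.e. in a compact convex set $K$ of transversal velocities.
- **(A4)** The control variables split as $u=(u',u'')$, where either group may be empty, in such a way that $\pi f$, $f_z$ and $L_z$ do not depend on $u''$, and $u_*'\in V^r$.

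For $r=\infty$, (A4) always holds with $u'=u$.

**Theorem 1.** *Assume (A1) to (A4). Then:*

1. *For $s\in[0,T]$ and $\bar x$ near $x_*(s)$, equation (1) with $u=u_*$ has exactly one solution $t\mapsto\Phi_{t,s}(\bar x)$ on $[0,T]$ passing through $\bar x$ at time $s$. It is continuous in $(t,s,\bar x)$.*
2. *Each $\Phi_{t,s}$ is a $C^1$ diffeomorphism near $x_*(s)$.*
3. *For every covector $\bar p$, the function $p(t)=\bar p\,D\Phi_{T,t}(x_*(t))$ is continuous, and is the unique solution in $V^r$, with $p(T)=\bar p$, of*

$$p(t)-p(s)=-\int_s^tp\,f_x\,d\tau-\Big(\int_s^tp\,f_z\,\nabla w\,d\tau\Big)\pi, \tag{7}$$

*where $f_x$, $f_z$ and $\nabla w$ are taken along $(x_*,u_*)$.*

*Proof.* Put $F_\nu(t,x)=f(t,x,w_\nu(t,\pi x),u_*(t))$. Let $K'$ be a compact convex neighborhood of $K$ consisting of transversal velocities. By uniform continuity, there are $\rho>0$ and $\nu_0$ such that, for a.e. $t$, we have $\pi F_\nu(t,x)\in K'$ whenever $|x-x_*(t)|\le4\rho$ and $\nu_0\le\nu\le\infty$. We consider only these $\nu$, and only trajectories in this tube.

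*A uniform estimate.* If $x$ is a trajectory of $F_\nu$, then $\pi x$ is a $K'$-curve. By (3), $w_\nu(t,\pi x(t))$ is bounded in $V^r$. By (A1) and (A4), so are $\pi f$ and $f_z$ along $x$. These bounds do not depend on $x$ or $\nu$. In particular, (7) makes sense.

Let $p\in V^r$ solve (7) along $x$, with $w_\nu$ in place of $w$, on an interval $J$ of length at most $h$. Lemma 3 gives

$$[p]_r\le C\big(h+\eta(h)\big)|p|_r. \tag{8}$$

Choose $h$ so that the coefficient is at most $1/4$. Since $|p|_r\le|p(t_0)|+2[p]_r$, we obtain

$$|p|_r\le2|p(t_0)|\quad\text{for every }t_0\in J. \tag{9}$$

Thus a solution is determined by its value at one time. Applying (8) on shorter intervals shows that bounded families of solutions are equicontinuous.

*Uniqueness.* Decrease $h$ so that $h|F_\nu|<\rho$ in the tube. Fix $J$ of length at most $h$, fix $t_0\in J$, and let $B_i$ be the open ball of radius $i\rho$ about $x_*(t_0)$. On $J$, trajectories that meet $B_i$ stay in $B_{i+1}$, for $i=1,2$, and hence in the tube.

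For finite $\nu$, the field $F_\nu$ has a $C^1$ flow $\Phi^\nu$. Along a trajectory $x$, the rows of $\tau\mapsto D\Phi^\nu_{t,\tau}(x(\tau))$ solve (7) with $w_\nu$. By (9), the maps $\Phi^\nu_{t,s}$, for $s,t\in J$, have a common Lipschitz constant $C_0$ on $B_2$.

Let $x$ be any trajectory of $F_\infty$ with $x(s)\in B_1$. Such trajectories exist by Carathéodory's theorem. Put $\delta_\nu=\sup|F_\nu-F_\infty|$ over the tube, and take a partition $(\tau_i)$ from $s$ to $t$, of mesh $\sigma$. Gronwall's inequality gives

$$\big|x(\tau_{i+1})-\Phi^\nu_{\tau_{i+1},\tau_i}(x(\tau_i))\big|\le\delta_\nu|\tau_{i+1}-\tau_i|e^{C_\nu\sigma}.$$

Both points lie in $B_2$. Apply $\Phi^\nu_{t,\tau_{i+1}}$ to them, sum over $i$, and let $\sigma\to0$. The result is

$$|x(t)-\Phi^\nu_{t,s}(x(s))|\le C_0h\,\delta_\nu .$$

Since $\delta_\nu\to0$, the trajectory $x$ is unique, and $\Phi^\nu\to\Phi$ uniformly on $J\times J\times B_1$.

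*Differentiability.* Fix $s,t\in J$. Let $\nu_j\to\infty$ be finite, and let $\bar x_j\to\bar x$ in $B_1$. The trajectories $x_j(\tau)=\Phi^{\nu_j}_{\tau,s}(\bar x_j)$ converge uniformly to $x(\tau)=\Phi_{\tau,s}(\bar x)$. The matrices $P_j(\tau)=D\Phi^{\nu_j}_{t,\tau}(x_j(\tau))$ are bounded in $V^r$ and equicontinuous.

By Lemma 3, every subsequential limit $P$ solves (7) along $x$, with $P(t)=I$. This solution is unique. So $D\Phi^{\nu_j}_{t,s}(\bar x_j)$ converges to a limit $P(s)$ that depends only on $\bar x$. As the sequences were arbitrary, $D\Phi^\nu_{t,s}$ converges locally uniformly on $B_1$. Hence $\Phi_{t,s}$ is $C^1$, with derivative $P(s)$ at $\bar x$. Its inverse near $x_*(t)$ is $\Phi_{s,t}$.

Since $x_*(J)\subset B_1$, all three assertions hold on $J$. Composing over finitely many such intervals completes the proof. ◇

We now add a target set $S\subseteq\mathbb R^n$, and assume:

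- **(A5)** $x_*(T)\in S$, and $(x_*,u_*)$ minimizes the cost among the processes on $[0,T]$ that start at $x_*(0)$, end in $S$, and stay in some uniform neighborhood of $x_*$.
- **(A6)** $\mathcal C$ is a Boltyanskii approximating cone to $S$ at $x_*(T)$.

Put $H=p\cdot f-p_0L$.

**Theorem 2.** *Assume (A1) to (A6). Then there exist a constant $p_0\ge0$ and a continuous field of covectors $p\in V^r$ such that*

1. *$(p_0,p(t))\ne(0,0)$ for every $t$;*
2. *for all $s,t$, with the last integral as in Definition 2,*
$$p(t)-p(s)=-\int_s^tH_x\,d\tau-\Big(\int_s^tH_z\,\nabla w\,d\tau\Big)\pi;$$
3. *for a.e. $t$, $u_*(t)$ maximizes $H(t,x_*(t),w(t,\pi x_*(t)),u,p_0,p(t))$ over $u\in U$;*
4. *$-p(T)\in\mathcal C^\dagger$.*

The maximum is taken over all of $U$, including the control values whose velocities are not transversal.

*Proof.* Adjoin the cost to the state, writing $x^\#=(x^0,x)$ with $x^0(0)=0$, and $p^\#=(-p_0,p)$. Let $f^\#_\nu(t,x,u)=(L,f)(t,x,w_\nu(t,\pi x),u)$ and $f^\#=f^\#_\infty$. Theorem 1 applies to the augmented system. Let $\Phi$ be its flow, and put $M_t=D\Phi_{T,t}(x^\#_*(t))$.

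For any nonzero $\bar p^\#$, the function $p^\#(t)=\bar p^\#M_t$ has constant first component and satisfies conclusions 1 and 2. For a Lebesgue point $t\in(0,T)$ of $u_*$, and $u\in U$, put

$$Z(t,u)=M_t\big(f^\#(t,x_*(t),u)-f^\#(t,x_*(t),u_*(t))\big).$$

We need a unit covector $\bar p^\#=(-p_0,\bar p)$ with $p_0\ge0$, $-\bar p\in\mathcal C^\dagger$, and $\bar p^\#Z(t,u)\le0$ for all these $(t,u)$. By compactness, it suffices to treat a finite family $Z_i=Z(t_i,u_i)$, $i=1,\dots,N$.

For small $\varepsilon\in\mathbb R^N_+$, define a control $u^\varepsilon$ as follows. Starting at each time $t$ that occurs among the $t_i$, replace $u_*$ by the values $u_i$ with $t_i=t$, on consecutive intervals of lengths $\varepsilon_i$. Let $x^\#_{\varepsilon,\nu}$ start at $x^\#_*(0)$, follow the fields $f_\nu^\#(\cdot,\cdot,u_i)$ on these intervals, and follow $\Phi$ elsewhere. For finite $\nu$, this curve depends continuously on $\varepsilon$. We claim that

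$$x^\#_{\varepsilon,\nu}(T)=x^\#_*(T)+\sum_i\varepsilon_iZ_i+o(\delta) \tag{10}$$

as $\delta\to0$, uniformly for $|\varepsilon|=O(\delta)$ and $\nu\ge1/\delta$.

Indeed, let $[t,t']$ be one block of inserted intervals, and suppose that the curve is within $O(\delta)$ of $x^\#_*(t)$ at time $t$. We know that $f^\#$ is continuous, that $f_\nu^\#\to f^\#$ locally uniformly, and that $t$ is a Lebesgue point. Therefore

$$\Phi_{t,t'}\big(x^\#_{\varepsilon,\nu}(t')\big)=x^\#_{\varepsilon,\nu}(t)+\sum_{t_i=t}\varepsilon_iM_t^{-1}Z_i+o(\delta).$$

Since the flow maps are differentiable, (10) follows by induction on the blocks.

Let $D,A,G$ be as in the definition of $\mathcal C$, and let $e_0=(1,0)\in\mathbb R\times\mathbb R^n$. On the cone $\mathcal D=\mathbb R^N_+\times D\times\mathbb R_+$, put

$$\Lambda(\varepsilon,\zeta,\sigma)=\sum_i\varepsilon_iZ_i-(0,A\zeta)+\sigma e_0 .$$

If the convex cone $\Lambda(\mathcal D)$ is not the whole space, some unit covector is nonpositive on it, and this is the covector we need.

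Suppose instead that $\Lambda(\mathcal D)=\mathbb R^{1+n}$. Choosing preimages of the coordinate vectors and of their negatives gives a continuous, positively homogeneous right inverse $R:\mathbb R^{1+n}\to\mathcal D$. Put

$$\Psi_\nu(\varepsilon,\zeta,\sigma)=x^\#_{\varepsilon,\nu}(T)-\big(x^0_*(T),G(\zeta)\big)+\sigma e_0 .$$

By (10), for small $\delta$ we have $|\Psi_\nu(R(Y))-Y|\le\delta/2$ whenever $|Y|\le\delta$ and $\nu\ge1/\delta$. Brouwer's theorem, applied to $Y\mapsto Y-\Psi_\nu(R(Y))-\delta e_0/2$, gives $Y_\nu$ with $|Y_\nu|\le\delta$ and $\Psi_\nu(R(Y_\nu))=-\delta e_0/2$.

Keep $\delta$ fixed and let $\nu\to\infty$. Along a subsequence, $Y_\nu\to Y$, and the corresponding curves, which are equi-Lipschitz, converge uniformly. Write $R(Y)=(\varepsilon,\zeta,\sigma)$. By dominated convergence, the limit is a trajectory of $f^\#$ for the control $u^\varepsilon$. It ends at $G(\zeta)\in S$, and its cost is at most $x_*^0(T)-\delta/2$. For small $\delta$ it is uniformly close to $x_*^\#$, contradicting (A5). ◇

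## 4 Regularity of optimal controls

For $r=2$, (A4) is a hypothesis on the unknown optimal control. We now derive it from the following conditions.

- **(B1)** $U$ is compact, and for each $(t,x,z)$ the set $\{(\ell,f(t,x,z,u)):u\in U,\ \ell\ge L(t,x,z,u)\}$ is convex.
- **(B2)** For $p^\#=(-p_0,p)\neq0$ with $p_0\ge0$, the function $H$ has a unique maximizer $\hat u(t,x,z,p^\#)$ in $U$, and $\hat u$ is locally Lipschitz.
- **(B3)** All the vectors $\pi f(t,x_*(t),w(t,\pi x_*(t)),u)$, for $t\in[0,T]$ and $u\in U$, lie in a compact convex set $K$ of transversal velocities.

*Remark 1.* Conditions (B1) and (B2) hold if $U$ is the closed unit ball, $f$ is affine in $u$ with $f_u$ invertible, and $L_{uu}$ is positive definite. Indeed, at a maximizer $u$ we have $H_u=\mu u$, where $\mu\ge0$, and $\mu=0$ unless $|u|=1$. Since $f_u$ is invertible, $\mu+p_0\ge c|p^\#|$ locally. It follows that $H(u)-H(\tilde u)\ge c'|p^\#||u-\tilde u|^2$ for all $\tilde u\in U$. Adding these inequalities for two values of the parameters gives the Lipschitz bound.

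**Theorem 3.** *Assume (A1), (A2) with $r=2$, (A3), (A5), and (B1) to (B3). Then $u_*$ agrees a.e. with a continuous function in $V^2$. Consequently, (A4) can be omitted from Theorems 1 and 2.*

We use the Filippov–Cesari closure theorem [20] in the following form. Let $(g^0,g)(t,x,u)$ be continuous and satisfy the analogue of (B1). If $x_i\to x$ uniformly and $\dot x_i-g(t,x_i,u_i)\to0$ in $L^\infty$, then $x$ is a trajectory for a control $u$ with $\int g^0(t,x,u)\le\liminf\int g^0(t,x_i,u_i)$.

*Proof.* Fix $\rho>0$ such that (A5) applies in the tube $|x-x_*(t)|\le\rho$. Choose positive numbers $\delta_\nu\to0$ that bound $|f^\#_\nu-f^\#|$ there. Consider, in this tube, the system

$$\dot x^\#=f^\#_\nu(t,x,u)+\delta_\nu b,\qquad u\in U,\quad b\in\mathbb R^{1+n},\ |b|\le1,\qquad x^\#(0)=x_*^\#(0).$$

It admits $x_*^\#$ as a trajectory. Let $Y_j=(-\infty,x^0_*(T)-1/j]\times\{x_*(T)\}$, and minimize

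$$\operatorname{dist}\big(x^\#(T),Y_j\big)+\int_0^T|x-x_*|^2\,dt .$$

The distance is nondecreasing in $x^0(T)$, so the closure theorem provides a minimizer. The minimum is at most $1/j$.

For fixed $j$ and large $\nu$, the minimizer does not end in $Y_j$. Otherwise, letting $\nu\to\infty$ would give a process of the original system contradicting (A5). Choose such indices $\nu_j\to\infty$, and call the minimizers $(x_j^\#,u_j,b_j)$. The $x_j$ are equi-Lipschitz and tend to $x_*$ in $L^2$, hence uniformly. So the tube constraint is inactive for large $j$.

The terminal cost is $C^1$ near $x_j^\#(T)$, with a gradient of length one. The classical PMP with free endpoint gives a Lipschitz covector $p_j^\#=(-p_{0,j},p_j)$, with $p_{0,j}\ge0$ constant and $|p_j^\#(T)|=1$, such that

$$\dot p_j=-H_x-H_z\nabla w_{\nu_j}\pi+2(x_j-x_*). \tag{11}$$

Put $z_j(t)=w_{\nu_j}(t,\pi x_j(t))$. After a change on a null set, the maximum condition gives

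$$u_j=\hat u(t,x_j,z_j,p^\#_j),\qquad b_j=p_j^\#/|p_j^\#|\qquad\text{wherever }p_j^\#\ne0. \tag{12}$$

By (B3), for large $j$ the curve $\pi x_j$ is a $K'$-curve, with $K'$ as in the proof of Theorem 1. Thus $|z_j|_2$ is bounded, by (3).

Divide $p_j^\#$ by a positive constant $c$ with $c\ge2\sup|x_j-x_*|$, and call the result $P$. Consider an interval of length at most $h$ on which $1/2\le|P|\le2$. By (12) and (B2), the velocity $v=\pi\dot x_j$ and the coefficient $a=H_z/c$ satisfy $N(a,v)\le C(1+[P]_2)$. Then (11) and Lemma 3 give

$$[P]_2\le Ch+C\eta(h)\big(1+[P]_2\big),$$

with $C$ independent of $j$ and $c$. Since $P$ is Lipschitz, $[P]_2$ is finite. Hence, for small $h$,

$$[P]_2\le2C\big(h+\eta(h)\big)\le1/4. \tag{13}$$

Fix such an $h$, divide $[0,T]$ into $N$ intervals of length at most $h$, and take $j$ so large that $2\sup|x_j-x_*|\le2^{-N}$. Proceed backwards from $T$, taking as $c$ the value of $|p_j^\#|$ at the right end of each interval. By (13), $|P|$ cannot reach $1/2$ or $2$ on that interval. By induction, $2^{-N}\le|p_j^\#|\le2^N$ on $[0,T]$. Estimate (13) also shows that the $p_j^\#$ are bounded in $V^2$ and equicontinuous.

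A subsequence converges uniformly to a continuous, nowhere vanishing $p^\#\in V^2$. Then $u_j$ converges uniformly to

$$\bar u(t)=\hat u\big(t,x_*(t),w(t,\pi x_*(t)),p^\#(t)\big),$$

which is continuous and belongs to $V^2$. The pair $(x_*,\bar u)$ is a process, so $\bar u$ and $u_*$ give the same value of $f$ a.e.

If $p_0=0$, it follows that $u_*$ also maximizes $H$. If $p_0>0$, the maximum property gives $L(\bar u)\le L(u_*)$ a.e., and (A5) forces equality a.e. So $u_*$ maximizes $H$ in this case too. By (B2), $u_*=\bar u$ a.e. ◇

## 5 Variable time problems

Now let $S\subseteq\mathbb R\times\mathbb R^n$. In (A5), admit as competitors the processes on intervals $[0,T']$, with $T'$ near $T$, such that $(T',x(T'))\in S$ and $x(t)$ is uniformly near $x_*(\min(t,T))$. In (A6), let $\mathcal C$ approximate $S$ at $(T,x_*(T))$.

**Corollary 1.** *In this setting:*

1. *If $u_*$ is continuous at $T$, Theorem 2 holds with the transversality condition $(H(T),-p(T))\in\mathcal C^\dagger$.*
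2. *For the minimum time problem, $L=1$, Theorem 3 holds with (B2) required only for $p_0=0$.*

*Proof.* For the first assertion, extend the reference process slightly beyond $T$ with the constant control $u_*(T)$. Theorem 1 applies after a small enlargement of $K$. In the proof of Theorem 2, evaluate $x^\#_{\varepsilon,\nu}$ at the time component of $G(\zeta)$. If $A\zeta=(\tau,c)$, the term $-(0,A\zeta)$ of $\Lambda$ becomes $\tau f^\#(T,x_*(T),u_*(T))-(0,c)$. The argument is otherwise unchanged, and yields $\tau H(T)-p(T)\cdot c\le0$ on $\mathcal C$.

For the second assertion, pose the auxiliary problems on $[0,T-1/j]$, with $Y_j=\mathbb R\times\{x_*(T)\}$. This requires that $x_*(T)$ cannot be reached earlier. Accordingly, by *the minimum time problem* we mean the one with a stationary target, $S=\mathbb R\times S_0$. The minima are then $O(1/j)$, the minimizers miss $Y_j$ for large $\nu$, and $p_{0,j}=0$. Extending $p_j^\#$ by a constant to $[0,T]$, we conclude as before. ◇

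## 6 Navigation in a sound wave, and a charged particle

Consider Zermelo's problem of joining two points in minimum time, with

$$\dot x=w(t,x)+\beta u,\qquad x\in\mathbb R^d,\quad|u|\le1,\quad\beta>0 .$$

Suppose that $w_{tt}=c^2\Delta w$, with data in $H^s\times H^{s-1}$ for some $s>d/2$, and that $\beta+\sup|w|<c$. For $p_0=0$ we have $\hat u=p/|p|$, so Corollary 1 applies to every optimal process, and gives $H(T)=0$.

The covector $p$ solves (7). If it vanished at one time, it would vanish identically, and then $H(T)=0$ would force $p_0=0$. Therefore every optimal control agrees a.e. with a continuous function of finite 2-variation, given by

$$u_*=\frac p{|p|},\qquad p(t)-p(s)=-\int_s^tp\,\nabla w(\tau,x_*(\tau))\,d\tau .$$

Next, consider a relativistic particle with position $y$ and momentum $q$, steered by a force $u$ in an arbitrary set $U$:

$$\dot y=\frac q{\sqrt{1+|q|^2}},\qquad \dot q=E(t,y)+\dot y\times B(t,y)+u .$$

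Let $(E,B)$ solve the vacuum Maxwell equations in $H^s(\mathbb R^3)$, with $s>3/2$, and let the running cost be a $C^2$ function of $(t,y,q,u)$. The speed of any process is bounded by a constant less than $1$, so (A3) holds. Assumption (A4) holds with $u''=u$. Thus Theorem 2 applies to every optimal process on a fixed time interval, however irregular its control.

## 7 Focusing waves and the sharpness of the exponents

**Theorem 4.** *Let $d\ge1$.*

1. *For each $s<d/2$ there is a continuous wave of class $H^s$ for which uniqueness in Theorem 1 fails, and for which the conclusion of Theorem 2 fails in a problem satisfying (B1) to (B3), with a constant optimal control.*
2. *For each $s<(d+1)/2$ there is a continuous wave of class $H^s$ for which the conclusion of Theorem 2, with $r=\infty$, fails.*

*In these examples all the hypotheses other than (A2) hold.*

*Proof.* Let $d\omega$ now be the uniform probability measure on the sphere. Given $0<\alpha<1$, a compactly supported $g\in C^\alpha(\mathbb R)$, and a bounded function $m$ on the sphere, put

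$$W(t,y)=\int m(\omega)\,g(t+\omega\cdot y)\,d\omega .$$

This is a continuous solution of the wave equation. Treat real and imaginary parts separately. The frequencies of $g$ in $[-1,1]$ contribute a smooth function, which we incorporate into $f$ and $L$. The remainder is a wave $w$ with $\lambda(\xi)=-|\xi|$ and

$$\hat\varphi(\xi)=c\,m(\xi/|\xi|)\,\hat g(|\xi|)\,|\xi|^{1-d}\,\mathbf 1_{\{|\xi|>1\}} .$$

Since $g\in H^\sigma$ for every $\sigma<\alpha$, the wave is of class $H^s$ for every $s<\alpha+(d-1)/2$. In both parts the reference trajectory is $y_*=0$, whose velocity is transversal.

*Part 1.* Take $\alpha<1/2$ close enough to $1/2$, and $m(\omega)=\omega$. Use profiles $g_1,\dots,g_N$ such that

$$g_l(t)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ N)}2^{-j\alpha}e^{i2^jt}\qquad\text{on }[-1,2],$$

and let $W=(W_1,\dots,W_N)$. For $t\in[0,1]$ and $|y|\le1$,

$$W_l(t,y)=i\sum_{j\equiv l}2^{-j\alpha}e^{i2^jt}\,\Theta(2^jy),\qquad\Theta(y)=\int\omega\sin(\omega\cdot y)\,d\omega .$$

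We have $|\Theta(y)|\le\min(1,|y|)$. Also $|\Theta(y)|\ge c>0$ for $1\le|y|\le2$, because $y\cdot\Theta(y)>0$ there.

Given $0<|y|\le1$, choose $j$ with $1\le2^j|y|<2$. The other terms in the class of $j$ add up to at most $C2^{-j\alpha}(2^{-N\alpha}+2^{-N(1-\alpha)})$. So, for large $N$,

$$W(t,0)=0,\qquad|W(t,y)|\ge c'|y|^\alpha .$$

Let $e\ne0$ be a vector. Since $2\alpha<1$, the equation $\dot y=|W|^2e$ has, besides the zero solution, a solution that leaves the origin at once. It is obtained as a limit of solutions starting at $e/i$, $i\to\infty$.

Now consider $\dot y=u/2$ on $[0,1]$, with $|u|\le1$, $y(0)=0$, free endpoint, and

$$L=|u|^2+|W|^2+e\cdot y .$$

Conditions (B1) to (B3) hold, by Remark 1 and the bound $|\dot y|\le1/2$. Since $L\ge0$ for small $y$, the zero process satisfies (A5). Along it $H_z=0$, so the adjoint equation reads $\dot p=p_0e$, while the maximum condition gives $p=0$. Hence $(p_0,p)=0$.

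*Part 2.* Take $\alpha<1$ close enough to $1$, and $m=1$. Choose disjoint intervals $I_j\subset[5/4,7/4]$ of lengths $cj^{-2}$. Let $\chi_j$ be a smooth cutoff supported in $I_j$, equal to $1$ on its middle third, with $|\chi_j'|\le Cj^2$. Then

$$g(t)=\sum_{j\ge1}2^{-j\alpha}\chi_j(t)\sin(2^jt)$$

belongs to $C^\alpha$. For $|y|\le1/4$, put

$$Q(y)=\int_0^3\big(|g(t)|-|W(t,y)|\big)\,dt=\int_0^3\Big(\int|g(t+\omega\cdot y)|\,d\omega-|W(t,y)|\Big)dt .$$

The last integrand is nonnegative. For small $y\neq0$, choose $j$ with $1\le2^j|y|<2$. On a subinterval of $I_j$ of length at least $c'j^{-2}$, all the points $t+\omega\cdot y$ lie where $\chi_j=1$, and

$$W(t,y)=2^{-j\alpha}\vartheta\sin(2^jt),\qquad\vartheta=\int\cos(2^j\omega\cdot y)\,d\omega .$$

Here $|\vartheta|\le\vartheta_0<1$, with $\vartheta_0$ depending only on $d$. Integrating over the whole periods in this subinterval gives $Q(y)\ge c''2^{-j\alpha}j^{-2}$. Hence $Q(y)/|y|\to\infty$ as $y\to0$.

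Let $\chi\ne0$ be smooth, supported in $(0,1)$, with $0\le\chi\le1$. On $[0,3]$, consider

$$\dot y=\chi(t)u/2,\qquad L=bW(t,y)+\chi(t-2)\,e\cdot y,$$

with controls $|u|\le1$ and $|b|\le1$, initial state $0$, and free endpoint. Take $u_*=0$ and $b_*=-\operatorname{sign}g$.

A nearby trajectory equals a constant $y$ for $t\ge1$, and $W$ vanishes along it for $t\le1$. So its cost exceeds the reference cost by at least $Q(y)-|e||y|$, which is nonnegative for small $y$. Thus (A5) holds.

The smooth part of $W$ and all the $w_\nu$ are radial in $y$, so their gradients vanish at $y=0$. The adjoint equation therefore reads $\dot p=p_0\chi(t-2)e$. The maximum condition gives $p=0$ where $\chi>0$, and transversality gives $p(3)=0$. For $e\ne0$, this forces $(p_0,p)=0$. ◇

In both optimization problems, the same process is locally optimal for every $e$. The failure therefore cannot be repaired by giving a different value, independent of $e$, to the integral of $H_z\nabla w$.
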